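\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}

\title{On the most powerful multiple testing procedures\\ with finite expected runtime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the p-values of $m$ hypotheses are accessible only through Monte Carlo simulation, and all reported decisions must be correct with a prescribed probability. The Bonferroni correction then admits all but two decisions in finite expected time, whereas step-up and step-down procedures admit none. This article asks how powerful a procedure can be if all but $s$ of its decisions must have a finite expected runtime, and gives the exact answer for monotone, non-degenerate procedures obeying the Benjamini--Hochberg bound on the false discovery rate. The limit is a step-down rule that stops after $s-1$ consecutive failures. No such procedure makes a rejection beyond this rule, and matching it with probability $1-\delta$ costs an expected runtime of exact order $1/\delta$. An arbitrarily small modification thus removes the infinite runtime of the linear step-down procedure, but not that of the linear step-up procedure.
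\end{abstract}

\textit{Keywords:} bounded error; false discovery rate; finite expected runtime; Monte Carlo test; step-down procedure.

\section{Introduction}
Let $H_{01},\ldots,H_{0m}$ be $m\ge2$ hypotheses whose p-values $p=(p_1,\ldots,p_m)$ cannot be evaluated directly, as is typical of permutation and bootstrap tests. The algorithms of \cite{GH14,GH16} draw simulations until they can certify, up to an error probability $\epsilon$, the decisions that a multiple testing procedure would make on the exact p-values. Apart from this error, what they report does not depend on the random seed.

The guarantee is expensive when $p$ is random. A single decision has infinite expected runtime \citep{Gandy09}. For a fixed threshold and independent p-values, all but two decisions have finite expected runtime \citep[Theorem~2.1]{GR13}. \cite{Hahn18} proves this for a broad class of confidence sequences, and shows that step-up and step-down procedures do not permit even one decision in finite expected time. These results take the testing procedure as given. They leave open whether a user who wants a finite expected runtime has to fall back on the Bonferroni correction. The question of this article is therefore: \emph{which is the most powerful procedure for which all but $s$ decisions can be computed in finite expected time?}

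The answer has three parts. First, for each $2\le s<m$, an explicit rule $h_s$, which stops after $s-1$ consecutive failures, can be approximated arbitrarily well by procedures that have this property and keep the false discovery rate (FDR) bound of \cite{BH95} (Section~\ref{sec:finite}). Second, no monotone, non-degenerate procedure with that bound can go beyond $h_s$, and the runtime of the approximation has the optimal order (Section~\ref{sec:infinite}). Essentially, $h_2$ is the step-down procedure, while $h_m$ is the step-up procedure. Under control of the familywise error rate there is no such restriction, and $s=2$ is always achievable. Third, for large $m$ the best attainable probability of reproducing the Benjamini--Hochberg procedure has a closed-form limit, which tends to one geometrically in $s$ (Section~\ref{sec:conclusions}).

Other approaches to a finite runtime weaken the guarantee. \cite{GHD20} allow overlapping answers, \cite{ZZT19} recover the outcome of a fixed number of simulations, and \cite{FBR24} test with anytime-valid Monte Carlo p-values. In each case, the decisions on borderline hypotheses depend on the seed. \cite{Ramdas26} obtains continuous versions of the Benjamini--Hochberg procedure by making decisions fractional, while decisions here remain binary. Related stepwise rules are the step-up-down procedures of \cite{TLD98}, which vary the starting index, and the fixed sequence procedures of \cite{LGSF17}, which stop after a given number of acceptances. Topological obstructions to seed-independent output also appear in the work on list replicability of \cite{DPVV23}.

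\subsection{The Benjamini--Hochberg bound amounts to self-consistency}
\label{sec:setting}
Write $[m]=\{1,\ldots,m\}$ and $p_{(1)}\le\cdots\le p_{(m)}$ for the ordered p-values. Vectors are compared coordinatewise, and $p+t$ adds the scalar $t$ to every coordinate. Fix critical values $0=\alpha_0<\alpha_1<\cdots<\alpha_m<1$. A \emph{procedure} is a Borel map $h$ assigning to $p\in[0,1]^m$ a set $h(p)\subseteq[m]$ of rejections. It is called \emph{regular} if it satisfies the following condition.

\begin{condition}\label{cond:h}
The procedure $h$ is
\begin{enumerate}
\item[(i)] self-consistent: $p_i\le\alpha_{|h(p)|}$ for all $i\in h(p)$;
\item[(ii)] monotone: $p\le q$ implies $h(p)\supseteq h(q)$;
\item[(iii)] non-degenerate: there is an $\eta>0$ such that $p_i\le\eta$ implies $i\in h(p)$.
\end{enumerate}
\end{condition}

Part (iii) only asks that $h$ be at least as powerful as the Bonferroni correction at some positive level. Part (i) expresses the error guarantee. To see this, let $\alpha_k=k\alpha/m$, let $m_0$ be the number of true hypotheses, and call a null p-value valid if it is stochastically at least uniform. By \citet[Propositions~2.7, 3.3 and 3.6]{BR08}, (i) and (ii) imply
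\begin{equation}\label{eq:fdr}
\mathrm{FDR}\le\alpha m_0/m
\end{equation}
for valid p-values that are independent or positively regression dependent (PRDS).

Conversely, any procedure satisfying \eqref{eq:fdr} for all independent valid p-values is self-consistent. Indeed, let $i\in h(p)$. Let $H_{0i}$ be the only true hypothesis, with a p-value equal to $p_i$ with probability $p_i$ and to $1$ otherwise, and hold the other p-values fixed. Then $p_i/|h(p)|\le\mathrm{FDR}\le\alpha/m$.

A simulation for $H_{0i}$ is an independent Bernoulli$(p_i)$ variable. Fix $\epsilon\in(0,1/2)$. An \emph{$s$-algorithm} for $h$ draws simulations in any adaptive, possibly randomised, order. On stopping, it declares at least $m-s$ hypotheses rejected or non-rejected. For every $p$, the probability that it stops and makes a declaration contradicting $h(p)$ must be at most $\epsilon$. Let $\tau$ be its total number of simulations. The symbols $\PP_p$ and $\E_p$ refer to a fixed $p$, while $\PP$ and $\E$ also average over $p$. Define
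\[
T_s(h)=\inf\{\E(\tau):\ \text{$s$-algorithms for }h\}.
\]
The following is assumed throughout.

\begin{condition}\label{cond:p}
The vector $p$ has a density $f$ which is bounded away from zero on compact subsets of $(0,1)^m$. Moreover, $f(p)\le\prod_i w(p_i)$ for an integrable function $w$ which is bounded on $[t,1]$ for every $t>0$.
\end{condition}

This permits dependent p-values and densities with a pole at zero. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$, $s$, $\epsilon$, $f$ and the critical values.

\section{Step-down-type multiple testing in finite expected time}
\label{sec:finite}
Say that the index $k$ \emph{passes} if $p_{(k)}\le\alpha_k$, and that it \emph{fails} otherwise. For $1\le s\le m$, consider the \emph{windows}
\[
W_a=\{a+1,\ldots,a+s-1\},\qquad 0\le a\le m-s-1,
\]
and call a window \emph{blocked} if all its indices fail. The procedure $h_s$ is defined as follows.
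\begin{quote}
If some window is blocked, take the smallest $a$ for which $W_a$ is blocked and reject the hypotheses with the $a$ smallest p-values. Otherwise apply the step-up procedure, that is, reject the $k$ smallest p-values, where $k$ is the largest passing index ($k=0$ if there is none).
\end{quote}
If the smallest such $a$ is positive, then $a$ passes and $a+1$ fails, so that $h_s(p)=\{i:p_i\le\alpha_a\}$. For $s=m$ there are no windows, and $h_m$ is the step-up procedure. For $s=1$ the windows are empty, hence blocked, and $h_1$ rejects nothing. The rule $h_2$ is the step-down procedure with one exception: it rejects all hypotheses if $m-1$ is the only failing index.

In the step-down procedure, one p-value crossing a critical value can release many rejections at once, and this causes the infinite runtime. The remedy is to let the threshold rise continuously once a window opens. For $2\le s<m$ and $\delta>0$, define the cap
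\begin{equation}\label{eq:cap}
c(p)=\min_{0\le a\le m-s-1}\Big\{\alpha_{a+s-1}+\frac1\delta\max_{k\in W_a}(\alpha_k-p_{(k)})^+\Big\},
\end{equation}
and let $h_{s,\delta}$ be the step-up procedure with the data-dependent critical values $\min\{\alpha_k,c(p)\}$, $k\in[m]$. The definitions of $h_s$ and $h_{s,\delta}$ make sense for all $p\in\R^m$.

\begin{theorem}\label{thm:finite}
Let $2\le s<m$ and $0<\delta\le\alpha_1/4$. The procedure $h_{s,\delta}$ is regular, and
\begin{equation}\label{eq:sandwich}
h_s(p+\delta)\subseteq h_{s,\delta}(p)\subseteq h_s(p)\qquad\text{for all }p.
\end{equation}
Moreover, $\PP\{h_{s,\delta}(p)\ne h_s(p)\}\le C\delta$ and $T_s(h_{s,\delta})\le C/\delta$.
\end{theorem}

The proof is given in Appendix~\ref{app:finite}. Its main point is that more than $s$ decisions can be in doubt only if three p-values are close to $c(p)$. At resolution $r$, this has probability $O(r^3)$, while reaching that resolution costs about $r^{-2}$ simulations. The theorem applies in the following situations.
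\begin{enumerate}
\item With $\alpha_k=k\alpha/m$, the procedure $h_{s,\delta}$ satisfies \eqref{eq:fdr} under independence and PRDS. For $s=2$, it makes every rejection that the linear step-down procedure makes on $p+\delta$, and leaves no more decisions pending than the Bonferroni correction does.
\item With the critical values $\alpha_k=k\alpha/(m\sum_{j\le m}1/j)$ of \cite{BY01}, it satisfies \eqref{eq:fdr} under arbitrary dependence \citep[Propositions~2.7 and 3.7]{BR08}.
\item For finiteness alone, no new algorithm is needed. One may use that of \cite{GH14}, stopped when at most $s$ decisions are pending, with any confidence sequence satisfying \citet[Condition~2]{Hahn18}. This is shown at the end of Appendix~\ref{app:finite}.
\end{enumerate}

Unlike the FDR, the familywise error rate cannot increase when rejections are removed. For such criteria, two pending decisions always suffice. In the next statement, $h$ is extended to $\R^m$ by truncating each coordinate to $[0,1]$.

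\begin{theorem}\label{thm:fwer}
For every monotone procedure $h$ and every $\delta\in(0,1)$, there is a monotone procedure $h'$ with $h(p+\delta)\subseteq h'(p)\subseteq h(p)$ for all $p$, and $T_2(h')<\infty$.
\end{theorem}

This covers the procedures of \cite{Holm79} and \cite{Hochberg88}, although the latter is a step-up procedure. The proof, in Appendix~\ref{app:fwer}, uses randomly shifted thresholds, a device familiar from replicable learning \citep{ILPS22}. The shifts are fixed once and for all, so $h'$ is not randomised.

\section{Any further rejection requires infinite expected runtime}
\label{sec:infinite}
The next result shows that Theorem~\ref{thm:finite} cannot be improved, either in power or in the order of the runtime.

\begin{theorem}\label{thm:infinite}
Let $1\le s<m$.
\begin{enumerate}
\item[(a)] If $h$ is regular and $T_s(h)<\infty$, then $h(p)\subseteq h_s(p)$ for every $p\in(0,1)^m$. In particular, $T_1(h)=\infty$ for every regular $h$.
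\item[(b)] If $h$ is merely self-consistent and $T_s(h)<\infty$, then $h(p)\subseteq h_{s+1}(p)$ for almost every $p$.
\item[(c)] Let $s\ge2$. For all sufficiently small $\delta>0$, every regular $h$ with $\PP\{h(p)\ne h_s(p)\}\le\delta$ has $T_s(h)\ge1/(C\delta)$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:finite} and~\ref{thm:infinite} give, for $2\le s<m$ and every $p\in(0,1)^m$ with no coordinate equal to a critical value,
\[
\bigcup\{h(p):\ h\text{ regular},\ T_s(h)<\infty\}=h_s(p),
\]
and, as $\delta\to0$,
\[
\inf\big\{T_s(h):\ h\text{ regular},\ \PP\{h(p)\ne h_s(p)\}\le\delta\big\}\asymp1/\delta.
\]
By Section~\ref{sec:setting}, part (b) applies to every procedure satisfying \eqref{eq:fdr}. Dropping monotonicity and non-degeneracy therefore gains at most the worth of one pending decision.

The contrast with the step-down procedure is clearest on the cube $(\alpha_{m-1},\alpha_m)^m$. There the step-up procedure rejects everything, whereas a regular procedure that admits even one decision in finite expected time rejects nothing.

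The proofs of (a) and (b) use the coordinates $x=\logit p\in\R^m$. They write $h(x)$ and $\E_x$ for the corresponding objects, and $\theta_k=\logit\alpha_k$. By Condition~\ref{cond:p}, the density of $x$ is bounded away from zero on bounded sets. In these two proofs, $C$ may depend on $h$.

\begin{proof}[Proof of (a)]
Define the \emph{margin} of $H_{0i}$ as $d_i(x)=\sup\{t\in\R:i\in h(x+t)\}$. By Condition~\ref{cond:h}, with $\eta<1$,
\begin{equation}\label{eq:margin}
\logit\eta-x_i\le d_i(x)\le\theta_m-x_i.
\end{equation}
Each $d_i$ is non-increasing and satisfies $d_i(x+t)=d_i(x)-t$, so it is Lipschitz continuous. Put $A(x)=\{i:d_i(x)>0\}$ and $Z(x)=\{i:d_i(x)=0\}$. For all sufficiently small $t>0$,
\begin{equation}\label{eq:sides}
h(x+t)=A(x),\qquad h(x-t)=A(x)\cup Z(x).
\end{equation}
The set $\Sigma=\{x:|Z(x)|>s\}$ is closed. The plan is to show that $\Sigma$ meets a family of parallel two-dimensional planes of positive measure.

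Suppose $h(p)\not\subseteq h_s(p)$ for some $p\in(0,1)^m$. By self-consistency, $h(p)\subseteq\{i:p_i\le\alpha_{|h(p)|}\}\subseteq h_m(p)$. Hence some window $W_a$ is blocked at $p$, and $|h(p)|>a$ for the smallest such $a$. Let
\[
G=\{x:x_{(k)}>\theta_k\text{ for all }k\in W_a\}.
\]
This set is open and is preserved when coordinates are increased. Moreover,
\begin{equation}\label{eq:gap}
z\in G\ \text{ and }\ x_l\ge z_l\text{ for all }l\in h(x)\quad\Longrightarrow\quad|h(x)|\notin W_a,
\end{equation}
because self-consistency yields $k=|h(x)|$ coordinates of $z$ that are at most $\theta_k$. Let $D(x)$ be the $(a+1)$th largest margin, and let $U=\{x:x+D(x)\in G\}$. Then $U$ is open. It contains $\logit p$, since that point lies in $G$ and has $D\ge0$.

\emph{Step 1.} Let $V_j$ be the plane spanned by $(1,\ldots,1)$ and the unit vector $e_j$. The claim is that for every $x\in U$ there is a $j$ such that $x+V_j$ meets $\Sigma$.

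Put $y=x+D(x)\in G$, and fix $t_0>0$ with $z=y-t_0\in G$. As $D(y)=0$, one has $|A(y)|\le a<|A(y)\cup Z(y)|$. By \eqref{eq:sides} and \eqref{eq:gap}, it follows that $|A(y)\cup Z(y)|\ge a+s$. If $y\in\Sigma$, the claim holds. Otherwise $A=A(y)$ has exactly $a$ elements and $S=Z(y)$ has exactly $s$. Since $a+s<m$, there is an index $j\notin A\cup S$. Fix $i\in S$ and follow the continuous path
\[
y(u)=y-ue_j+d_i(y-ue_j),\qquad u\ge0,
\]
which starts at $y$ and lies in $x+V_j$. Along it, $d_i(y(u))=0$. Also $y_l(u)\ge y_l$ for all $l\ne j$, because $d_i(y-ue_j)\ge d_i(y)=0$.

By \eqref{eq:margin}, $y_j(u)\le y_j-u+\theta_m-y_i\to-\infty$, and hence $d_j(y(u))\to+\infty$. As $d_j(y)<0$, there is a smallest $u^*>0$ at which the margin of some $l^*\notin S$ vanishes. For $u<u^*$, the margins outside $S$ keep their signs, so
\[
A\subseteq A(y(u))\subsetneq A(y(u))\cup Z(y(u))\subseteq A\cup S.
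\]
By \eqref{eq:sides}, the two middle sets equal $h(y(u)\pm t)$ for some $t\in(0,t_0)$. Neither contains $j$, so by \eqref{eq:gap} neither has a size in $W_a=\{a+1,\ldots,a+s-1\}$. They must therefore be $A$ and $A\cup S$, that is, $Z(y(u))=S$ for all $u<u^*$. By continuity, $Z(y(u^*))\supseteq S\cup\{l^*\}$. Thus $y(u^*)\in\Sigma$, which proves the claim.

\emph{Step 2.} Let $\Sigma_n=\Sigma\cap[-n,n]^m$. By Step~1, the countably many closed sets $\Sigma_n+V_j$ cover $U$, so one of them has positive Lebesgue measure. For this pair $(n,j)$, the orthogonal projection of $\Sigma_n$ onto $V_j^\perp$ has $(m-2)$-dimensional measure $\mu>0$, where $\mu=1$ if $m=2$.

Let $N_r$ be the Euclidean $r$-neighbourhood of $\Sigma_n$, with $r\le1$. It contains a disc of radius $r$ above every point of the projection. Its volume is thus at least $\pi\mu r^2$, and $\PP(x\in N_r)\ge r^2/C$. If $x$ is within $r$ of $v\in\Sigma_n$, then $h(v-r)$ and $h(v+r)$ differ on all of $Z(v)$. Lemma~\ref{lem:wald} then gives $\E_x(\tau)\ge1/(Cr^2)$ for every $s$-algorithm. Consequently $\PP\{\E_x(\tau)\ge t\}\ge1/(Ct)$ for all large $t$, and $\E(\tau)=\infty$.

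This proves the inclusion. The assertion on $T_1$ follows because $h_1$ rejects nothing, while $h$ is non-degenerate.
\end{proof}

For $s=1$, one has $a=0$ and $G=\R^m$, and the argument needs only monotonicity and bounds of the form \eqref{eq:margin}. Hence the number two in Theorem~\ref{thm:fwer} is also optimal, for every procedure that always rejects sufficiently small p-values and never rejects those close to one.

\begin{proof}[Proof of (b)]
Suppose the inclusion fails on a set of positive measure. As in (a), there is then an $a$ such that, with $G=\{x:x_{(k)}>\theta_k\text{ for }a<k\le a+s\}$, the set $E=\{x\in G:|h(x)|>a\}$ has a bounded subset $E_0$ of measure $\mu>0$. By self-consistency, $|h|\ge a+s+1$ on $E$.

Choose $t>0$ so large that all coordinates exceed $\theta_m$ on $E_0+t$, where $h$ is therefore empty. For $x\in E_0$ and $n\ge1$, the points $x+kt/n$, $k=0,\ldots,n$, lie in $G$, start in $E$ and end outside $E$. For some $k$, the step from $k$ to $k+1$ thus leaves $E$ for a subset of $E_0$ of measure at least $\mu/n$. Translating this subset gives a set of measure at least $\mu/n$, inside a bounded set not depending on $n$, on which $|h(x)|\ge a+s+1$ and $|h(x+t/n)|\le a$. There Lemma~\ref{lem:wald} gives $\E_x(\tau)\ge n^2/C$. Hence $\E(\tau)\ge n/C$ for all $n$.
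\end{proof}

\begin{proof}[Proof of (c)]
One may assume $T_s(h)<\infty$, so that $h\subseteq h_s$ on $(0,1)^m$ by (a). Restrict $p_1,\ldots,p_{s-2}$ to a fixed compact interval of positive length in $(\alpha_{s-2},\alpha_{s-1})$, and $p_s,\ldots,p_m$ to one in $(\alpha_{s-1},\alpha_s)$. For $p_{s-1}$ near $\alpha_{s-1}$, all indices below $s-1$ fail and all indices above $s-1$ pass. Thus $h_s(p)=[m]$ if $p_{s-1}\le\alpha_{s-1}$, and $h_s(p)=\emptyset$ otherwise.

By Condition~\ref{cond:p}, there is a constant $M$ such that, for small $\delta$, the part of this region with $\alpha_{s-1}-M\delta<p_{s-1}\le\alpha_{s-1}$ has probability at least $2\delta$. On a subset of probability at least $\delta$, it follows that $h(p)=[m]$, while $h(p+M\delta e_{s-1})=\emptyset$. There Lemma~\ref{lem:wald} gives $\E_p(\tau)\ge1/(C\delta^2)$, and so $\E(\tau)\ge1/(C\delta)$.
\end{proof}

\section{Conclusions}
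\label{sec:conclusions}
For regular procedures, each additional pending decision buys exactly one additional index of look-ahead. Although the full step-up procedure is out of reach for every $s<m$, a few pending decisions recover it with high probability when $m$ is large and signals are present.

\begin{theorem}\label{thm:limit}
Let $\alpha_k=k\alpha/m$. Let the p-values be independent with distribution function $F$, whose density $F'$ is positive, continuous and non-increasing on $(0,1)$ and tends to infinity at zero. Let $t^*\in(0,\alpha)$ be the solution of $F(t)=t/\alpha$, and put $\lambda=\alpha F'(t^*)$. Then $\lambda\in(0,1)$, and for fixed $s\ge2$,
\begin{equation}\label{eq:limit}
\lim_{m\to\infty}\ \sup_h\ \PP\{h(p)=h_m(p)\}=\frac{1-\lambda}{\E\big[(1-N/(s-1))^+\big]},
\end{equation}
where the supremum is over regular $h$ with $T_s(h)<\infty$, and $N$ is Poisson with mean $\lambda(s-1)$. The limit is $(1-\lambda)e^\lambda$ for $s=2$, and $1-O((\lambda e^{1-\lambda})^s)$ as $s\to\infty$.
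\end{theorem}

The proof is given in Appendix~\ref{app:limit}. Related limit laws for step-up and step-down procedures under uniform p-values are due to \cite{FR02}. As an illustration, take the model simulated by \cite{Hahn18}, with $\alpha=0.1$ and a mixture of uniform and beta$(0.5,25)$ p-values with weights $0.8$ and $0.2$. Then $t^*\approx0.0123$ and $\lambda\approx0.456$, and \eqref{eq:limit} takes the following approximate values.
\begin{center}
\begin{tabular}{l|ccccc}
pending decisions $s$ & 2 & 3 & 4 & 6 & 11\\\hline
best probability of agreement with Benjamini--Hochberg & 0.86 & 0.93 & 0.96 & 0.985 & 0.998
\end{tabular}
\end{center}

Two questions remain open. The order $1/\delta$ is sharp for fixed $m$, but the dependence of the constants on $m$ has not been optimised. Also, Theorem~\ref{thm:infinite} concerns the bound \eqref{eq:fdr}. It does not cover adaptive procedures, which only guarantee $\mathrm{FDR}\le\alpha$ and need not be self-consistent.

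\appendix
\section{Appendix}
Write $\|\cdot\|$ for the maximum norm and $\kl(u,v)$ for the Kullback--Leibler divergence between the Bernoulli$(u)$ and Bernoulli$(v)$ distributions. If $\hat p$ is the vector of empirical frequencies after $n$ simulations per hypothesis, the inequality of \cite{Hoeffding63} and a union bound give
\begin{equation}\label{eq:hoeffding}
\PP_p(\|\hat p-p\|\ge t)\le2m\exp(-2nt^2),\qquad t\ge0.
\end{equation}
For a monotone procedure $h$ defined on $\R^m$, put
\[
B_r=\{p\in[0,1]^m:\ |h(p-r)\setminus h(p+r)|>s\}.
\]

\subsection{Auxiliary lemmas}
The first lemma is a form of the lower bound of \cite{Wald45}.

\begin{lemma}\label{lem:wald}
Let $p,q,q'\in(0,1)^m$ be such that $\logit q$ and $\logit q'$ are within distance $r$ of $\logit p$ in the maximum norm. If $h(q)$ and $h(q')$ differ on more than $s$ hypotheses, then every $s$-algorithm for $h$ has $\E_p(\tau)\ge8\,\kl(1/2,\epsilon)/r^2$.
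\end{lemma}
\begin{proof}
Assume $\E_p(\tau)<\infty$. Any output contradicts $h(q)$ or $h(q')$. Without loss of generality, the event $W$ that the algorithm stops and contradicts $h(q)$ has $\PP_p(W)\ge1/2$, whereas $\PP_q(W)\le\epsilon$. Let $\Lambda$ be the log-likelihood ratio of $p$ against $q$ at the stopping time. Then $\PP_q(W)=\E_p(1_We^{-\Lambda})$ and $\PP_q(W^c)\ge\E_p(1_{W^c}e^{-\Lambda})$. Jensen's inequality gives
\[
\E_p(\Lambda)\ge\kl(\PP_p(W),\PP_q(W))\ge\kl(1/2,\epsilon).
\]
By Wald's identity, $\E_p(\Lambda)\le\E_p(\tau)\max_i\kl(p_i,q_i)$. Finally, $\kl(p_i,q_i)\le r^2/8$ by Taylor's formula, since the second derivative of $x\mapsto\log(1+e^x)$ is at most $1/4$.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $h$ be monotone on $\R^m$ and let $L\ge1$ be an integer. Then
\[
T_s(h)\le C\log(2+L)+C\sum_{j\ge1}4^j\log(2+|j-L|)\sum_{v\ge0}e^{-2v^2}\,\PP\big(p\in B_{(v+2)2^{-j}}\big).
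\]
\end{lemma}
\begin{proof}
Let $r_j=2^{-j}$, $\epsilon_j=\epsilon/\{4(1+|j-L|)^2\}$ and $n_j=\lceil4^j\log(2m/\epsilon_j)\rceil$. In stage $j=1,2,\ldots$, draw $n_j$ fresh simulations per hypothesis and compute their frequencies $\hat p$. Stop if $\hat p\notin B_{r_j}$. In that case, declare the hypotheses in $h(\hat p+r_j)$ rejected and those outside $h(\hat p-r_j)$ non-rejected. At most $s$ remain undecided. By monotonicity, the declarations are correct if $\|\hat p-p\|\le r_j$. By \eqref{eq:hoeffding}, the error probability is at most $\sum_j\epsilon_j\le\epsilon$.

If $\hat p\in B_{r_j}$ and $vr_j\le\|\hat p-p\|<(v+1)r_j$ for an integer $v\ge0$, then $p\in B_{(v+2)r_j}$ by monotonicity. As $n_jr_j^2\ge1$, \eqref{eq:hoeffding} shows that stage $j+1$ is reached with probability at most $2m\sum_ve^{-2v^2}\PP(p\in B_{(v+2)r_j})$. This stage costs $mn_{j+1}\le C4^j\log(2+|j-L|)$ simulations, and the first stage costs at most $C\log(2+L)$.
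\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}
\begin{proof}
Write $h=h_{s,\delta}$ and $t_k(p)=\min\{\alpha_k,c(p)\}$. Let $K$ be the largest $k$ with $p_{(k)}\le t_k(p)$. If there is none, then $K=0$ and $h(p)=\emptyset$. Otherwise $h(p)=\{i:p_i\le t_K(p)\}$, and this set has exactly $K$ elements.

\emph{Regularity.} The procedure is self-consistent because $t_K\le\alpha_K$. It is monotone because $c$, and hence each $t_k$ and $K$, is non-increasing in $p$. It is non-degenerate because $c\ge\alpha_1$.

\emph{The inclusions.} All three sets in \eqref{eq:sandwich} consist of the hypotheses with the smallest p-values and do not split ties, so it suffices to compare their sizes. If no window is blocked at $p$, the second inclusion follows from self-consistency. If $W_a$ is blocked, then $c(p)\le\alpha_{a+s-1}<p_{(a+s-1)}$. Hence $p_{(k)}>t_k$ both for $k\in W_a$ and for $k>a+s-1$, which gives $K\le a$.

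For the first inclusion, let $K'=|h_s(p+\delta)|\ge1$. No window $W_a$ with $a<K'$ is blocked at $p+\delta$, so its term in \eqref{eq:cap} is at least $1$. The terms with $a\ge K'$ are at least $\alpha_{K'}$. Thus $t_{K'}(p)=\alpha_{K'}\ge p_{(K')}$, and $K\ge K'$.

By Condition~\ref{cond:p}, for every $u>0$,
\begin{equation}\label{eq:near}
\PP(\text{some $p_i$ is within $u$ of one of $\alpha_1,\ldots,\alpha_m$})\le Cu.
\end{equation}
Outside this event, $h_s(p+t)$ is the same set for all $|t|\le u$. With $u=\delta$, \eqref{eq:sandwich} therefore gives $\PP\{h(p)\ne h_s(p)\}\le C\delta$.

\emph{The probability of $B_r$.} The next aim is to show that, for all $r>0$,
\begin{equation}\label{eq:Br}
\PP(p\in B_r)\le C\psi(r),\qquad\psi(r)=\min\{r,\ r^3/\delta^2\}.
\end{equation}
Let $\Delta=\min_{k\in[m]}(\alpha_k-\alpha_{k-1})$ and $\rho=r/\delta$. If $\rho\ge\Delta/4$, then \eqref{eq:sandwich} and \eqref{eq:near} with $u=r+\delta$ give $\PP(p\in B_r)\le C(r+\delta)\le C\psi(r)$.

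Now let $\rho<\Delta/4$ and $p\in B_r$. Put $a=|h(p+r)|$, $b=|h(p-r)|$ and $k=a+s-1$. Then $b\ge k+2$, so $W_a$ is one of the windows. The numbers $c_+=c(p+r)$ and $c_-=c(p-r)$ satisfy $\alpha_1\le c_+\le c_-\le c_++2\rho$. By the definition of $a$,
\[
p_{(l)}+r>\min\{\alpha_l,c_+\}\qquad\text{for all }l>a.
\]
If $c_+>\alpha_k$, this shows that $W_a$ is blocked at $p+r$, which forces $c_+\le\alpha_k$. Hence $c_+\le\alpha_k$ in any case, and so $c_-<1$. It follows that
\[
c_+-r<p_{(k)}\le p_{(k+1)}\le p_{(k+2)}\le p_{(b)}\le c_-+r.
\]
Three p-values thus lie in the interval $[c_+-r,c_-+r]$, which has length at most $4\rho$ and lies above $\alpha_1/2$. There are two cases.

If $c_+$ and $c_-$ are both critical values, they coincide since $2\rho<\Delta$. Three p-values are then within $r$ of one critical value, which has probability at most $Cr^3\le Cr^3/\delta^2$.

Otherwise, by \eqref{eq:cap}, one of $c_\pm$ equals $\alpha_j+(\alpha_l-p_i\mp r)/\delta$ for some $i,j,l\in[m]$, with $0<\alpha_l-p_i\mp r<\delta$. Then $|p_i-\alpha_l|\le2\delta$, so that $p_i\ge\alpha_1/2$. Moreover, the three p-values are within $5\rho$ of $\varphi(p_i)$, where $\varphi(y)=\alpha_j+(\alpha_l-y)/\delta$. Fix $i,j,l$ and the indices of the three p-values, for which there are finitely many choices. Bound $f$ by $\prod w$, recall that $w$ is bounded on $[\alpha_1/2,1]$, and integrate over $p_i$ last.
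\begin{itemize}
\item If $i$ is not among the three indices, the probability is at most $C\rho^3\delta$.
\item If $i$ is among them, then $|p_i-\varphi(p_i)|\le5\rho$ confines $p_i$ to an interval of length at most $10r$. The probability is then at most $C\rho^2r$.
\end{itemize}
Both bounds equal $Cr^3/\delta^2$, which proves \eqref{eq:Br}.

\emph{The runtime.} Apply Lemma~\ref{lem:alg} with $L=\lceil\log_2(1/\delta)\rceil$. Since $\psi((v+2)r)\le(v+2)^3\psi(r)$ and $4^j\psi(2^{-j})\le2^{L-|j-L|}$,
\[
T_s(h)\le C\log(2+L)+C\,2^L\sum_{j\ge1}2^{-|j-L|}\log(2+|j-L|)\le C/\delta.\qedhere
\]
\end{proof}

Finally, consider item~3 of Section~\ref{sec:finite}. After $n$ simulations per hypothesis, the confidence intervals contain the empirical frequencies and have length at most $g(n)=o(n^\gamma)$, for some $\gamma\in(-1/2,-1/3)$. The undecided hypotheses are those rejected by $h$ at the lower confidence limits but not at the upper ones. Splitting according to $\|\hat p-p\|$ as in Lemma~\ref{lem:alg}, the probability that more than $s$ of them remain is at most
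\[
2m\sum_{v\ge0}e^{-2v^2}\,\PP\big(p\in B_{g(n)+(v+1)/\sqrt n}\big)=O(n^{3\gamma})
\]
by \eqref{eq:Br}. This is summable over $n$.

\subsection{Proof of Theorem~\ref{thm:fwer}}
\label{app:fwer}
\begin{proof}
For $u\in[0,\delta]^m$, let $h^u(p)=\{i:i\in h(p+u_i)\}$, where the scalar $u_i$ is added to all coordinates. This procedure is monotone and satisfies both inclusions. Fix $p$. If $i\in h^u(p-r)\setminus h^u(p+r)$, then $u_i$ is within $r$ of $\sup\{t:i\in h(p+t)\}$, a quantity that does not depend on $u$. For uniformly distributed $u$, this happens for three or more indices with probability at most $m^3(2r/\delta)^3$.

Apply Lemma~\ref{lem:alg} to $h^u$ with $s=2$ and $L=1$. By Fubini's theorem, the average of the resulting bound over $u$ is at most $C+C\delta^{-3}\sum_j2^{-j}\log(1+j)<\infty$. Hence $h'=h^u$ has the required properties for almost every $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
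\label{app:limit}
\begin{proof}
The ratio $F(t)/t$ decreases strictly from $\infty$ to $1$, and $F(\alpha)<1$. Hence $t^*$ is unique and lies in $(0,\alpha)$, and $0<F'(t^*)<F(t^*)/t^*=1/\alpha$. Condition~\ref{cond:p} holds with $w=F'$. By Theorems~\ref{thm:finite} and~\ref{thm:infinite}(a), the supremum in \eqref{eq:limit} equals $\PP\{h_s(p)=h_m(p)\}$. This is the probability that no blocked window is followed by a passing index.

\emph{The first failure.} Let $S_k=|\{i:p_i\le\alpha_k\}|$, so that $k$ passes if and only if $S_k\ge k$. Let $\kappa$ be the first failing index. Fix a small $\zeta>0$. For $\alpha_k\le t^*-\zeta$, the binomial variable $S_k$ has mean $k\alpha F(\alpha_k)/\alpha_k\ge\beta k$, where $\beta>1$ does not depend on $k$ or $m$. By Chernoff's bound, $\PP(S_k<k)$ decays geometrically in $k$, uniformly in $m$. For fixed $k$, it tends to zero as $m\to\infty$, since $\E(S_k)\to\infty$. By dominated convergence, the probability that any of these indices fails tends to zero. By the law of large numbers, the index $\lceil m(t^*+\zeta)/\alpha\rceil$ fails with probability tending to one. Thus $\alpha_\kappa\to t^*$ in probability.

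\emph{The Poisson limit.} Given $\kappa$, one has $S_\kappa=\kappa-1$, and the remaining $m-\kappa+1$ p-values are independent draws from $F$ conditioned to exceed $\alpha_\kappa$. The increments $\xi_n=S_{\kappa+n}-S_{\kappa+n-1}$ are then multinomial counts. Their means are non-increasing in $n$, and each converges to
\[
\frac{(1-t^*/\alpha)\,\alpha F'(t^*)}{1-F(t^*)}=\lambda.
\]
Any fixed number of the $\xi_n$ therefore converge jointly to independent Poisson$(\lambda)$ variables. The index $\kappa+n$ passes if and only if
\[
X_n=-1+\sum_{l=1}^n(\xi_l-1)\ge0.
\]
Fix $\lambda'\in(\lambda,1)$. With probability tending to one, all conditional means are at most $\lambda'$, and Chernoff's bound then gives $\PP(X_n\ge0\mid\kappa)\le(\lambda'e^{1-\lambda'})^n$. The probability of a pass beyond $\kappa+M$ is thus negligible for large $M$, uniformly in large $m$, and the same holds in the limit. It therefore suffices to compute the required probability for independent Poisson$(\lambda)$ variables $\xi_n$.

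\emph{The random walk.} The walk $X_n$ starts at $-1$, drifts to $-\infty$, and descends by at most one per step. Every run of failures therefore begins at $-1$. By the strong Markov property, the lengths of the runs are independent copies of $\sigma=\inf\{n\ge1:X_n\ge0\}$, up to the first infinite one. Put $j=s-1$. The two procedures agree if and only if the first run of length at least $j$ is infinite, which has probability $\PP(\sigma=\infty)/\PP(\sigma\ge j)$.

The ballot theorem \citep{Takacs67} states that independent, identically distributed, non-negative integer variables satisfy
\[
\PP(\xi_1+\cdots+\xi_n<n\text{ for }n=1,\ldots,j)=\E\big[(1-N/j)^+\big],\qquad N=\xi_1+\cdots+\xi_j.
\]
The event on the left requires $\xi_1=0$, and its probability equals $e^{-\lambda}\PP(\sigma\ge j)$. Letting $j\to\infty$ gives $e^{-\lambda}\PP(\sigma=\infty)=1-\lambda$, and \eqref{eq:limit} follows.

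The denominator in \eqref{eq:limit} is $e^{-\lambda}$ for $j=1$. In general it equals $1-\lambda+\E[(N-j)^+]/j$. Since $y^+\le\lambda^{-y}/\log(1/\lambda)$ for all real $y$, and $\E(\lambda^{j-N})=(\lambda e^{1-\lambda})^j$, the stated rate follows.
\end{proof}

\end{document}
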